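# The Optimal Constants in Bellman Error Bounds for Value Function Transfer

Claude

*Autonomous unpublished manuscript*

## Abstract

The finite-sample guarantee for time-variant variational transfer bounds the mellow Bellman error by twice its best value in the class, plus a transition variance, plus terms that vanish with the sample size. We ask how far the coefficients $(2,1)$ can be lowered by any learner with any prior. Features are linear, each sample has one next state, and the guarantee must not depend on the size of the state space. For control with unrestricted sampling distribution and dimension, the answer is $(1,1)$. This remains true under uniform exploration when $|\mathcal A|\gamma^2>1$, whereas for $|\mathcal A|\gamma^2<1$ a finite factor removes the variance. For policy evaluation we find the whole optimal trade-off curve. On-policy, a factor $\alpha\ge1$ requires exactly the variance coefficient $\alpha(\gamma-t)_+^2/(1-2\gamma t+\gamma^2)$, where $t=\sqrt{1-1/\alpha}$. A projected version of Baird's residual algorithm attains every point of this curve from i.i.d. samples.

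## 1 Introduction

Transfer methods in reinforcement learning (RL) use solved tasks to reduce the experience that a new task requires. Tirinzoni et al. [13] encode the solved tasks as a prior over the weights of a value function, and refine it by variational inference on temporal difference (TD) errors. Canonaco et al. [7] let the task distribution drift and build the prior with a temporal kernel. Their Theorem 4.1 has the form

$$
\mathbb E_{\theta\sim\hat q}L(\theta)\le 2L(\theta^*)+v(\theta^*)+o(1).\tag{1}
$$

Here $L$ is the squared mellow Bellman error, $\theta^*$ is its minimizer, and $v$ is the mean conditional variance of the TD error. The prior enters only the remainder, which does not involve the number of states.

Once the target sample is large, the first two terms are all that is left of (1). Some error of this kind is known to be unavoidable, because a single next state does not separate the Bellman error from transition noise [8, 12]. Those results do not say which multiple of $v(\theta^*)$ must be paid, or whether a larger factor on $L(\theta^*)$ can replace it.

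In this paper, we study these two questions. For control, the coefficient of $v(\theta^*)$ in (1) is optimal, even for a learner who knows the task distribution and is allowed any factor in place of 2. For policy evaluation it is not optimal: with the factor 2 and unrestricted sampling, the best coefficient is $1-1/\sqrt2$. We derive the complete trade-off for evaluation, both in general and when the bound on the weights is inactive. The lower bounds are in Section 3 and the matching upper bounds in Section 4.

## 2 Preliminaries

We first fix the setting and then define the guarantees to be compared.

### 2.1 Reinforcement Learning Background

Fix a finite action set $\mathcal A$, a discount $\gamma\in(0,1)$ and a parameter $\kappa\in(0,\infty]$. An *instance* consists of:

- a Markov decision process on an arbitrary state space, with deterministic rewards $|r(s,a)|\le R_{\max}$;
- a distribution $\nu$ on state-action pairs;
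- features $\phi(s,a)\in\mathbb R^p$ of norm at most $\phi_{\max}$;
- a weight set $\Theta=\{\|\theta\|\le\theta_{\max}\}$.

Let $Q_\theta=\theta^\top\phi$ and $V_\theta(s)=\mathrm{mm}\,Q_\theta(s,\cdot)$. The mellowmax [4] is $\mathrm{mm}(x)=\kappa^{-1}\log(|\mathcal A|^{-1}\sum_ae^{\kappa x_a})$, and $\kappa=\infty$ denotes the maximum. For $(s,a)\sim\nu$ and a next state $s'$, put

$$
b_\theta=r(s,a)+\gamma V_\theta(s')-Q_\theta(s,a),
$$

$$
L(\theta)=\mathbb E\big[\mathbb E[b_\theta\mid s,a]^2\big],\qquad v(\theta)=\mathbb E\,\mathrm{Var}(b_\theta\mid s,a).
$$

Thus $\mathbb Eb_\theta^2=L(\theta)+v(\theta)$. We write $\theta^*$ for a minimizer of $L$ over $\Theta$. Our results hold whichever minimizer is chosen.

We speak of *control* when $|\mathcal A|\ge2$ and of *evaluation* when $|\mathcal A|=1$. Norms and inner products of random variables are those of $L^2$. An instance has *modulus at most $\rho$* if

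$$
\gamma\|V_\theta(s')-V_{\theta'}(s')\|\le\rho\,\|Q_\theta(s,a)-Q_{\theta'}(s,a)\|\quad\text{for all }\theta,\theta'.\tag{2}
$$

The value $\rho=\infty$ means no restriction, as in [7]. If $\nu$ is stationary for the uniform policy, then (2) holds with $\rho=\gamma\sqrt{|\mathcal A|}$, because $\mathrm{mm}$ is 1-Lipschitz in the maximum norm. In particular, on-policy evaluation has modulus at most $\gamma$.

### 2.2 Achievable Coefficients

A learner receives $N$ i.i.d. transitions $(s,a,r,s')$ and returns a distribution $\hat q$ on $\mathbb R^p$. It knows the features and the three bounds, and it observes the states themselves.

**Definition 2.1 (Achievable pair).** A pair $(\alpha,\beta)\in[0,\infty)^2$ is achievable on a class of instances if some learner has the following property. For all $p,R_{\max},\phi_{\max},\theta_{\max}$ and $\varepsilon,\delta>0$, there is $N_0$ such that, for $N\ge N_0$ and every instance of the class with these parameters,

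$$
\mathbb E_{\hat q}L(\theta)\le\alpha L(\theta^*)+\beta v(\theta^*)+\varepsilon
$$

with probability at least $1-\delta$.

Bound (1) asserts that $(2,1)$ is achievable. In [7] the variance is averaged over $\mathcal N(\theta^*,I/N)$, which changes it by a uniformly vanishing amount.

In our lower bounds the target is drawn from a distribution that the learner knows. Source tasks independent of the target then give no further information. These bounds therefore cover every way of estimating a prior, time-variant or not.

Two functions describe the answer for evaluation. For $0<\rho\le1$ and $\alpha\ge1$, set $\chi=1-\rho^2$, $t=\sqrt{1-1/\alpha}$, and

$$
\beta_\rho(\alpha)=\frac{\alpha(\rho-t)_+^2}{1-2\rho t+\rho^2},\qquad
\beta^\circ_\rho(\alpha)=\sup_{\chi<u\le1}u(1-u)\Big[1-\frac{(\alpha-1)\chi}{u-\chi}\Big].\tag{3}
$$

For $\rho>1$ we use their values at $\rho=1$, which are $1/(2+2t)$ and $1/4$. The second function concerns *interior* instances, in which $\theta^*$ also minimizes $L$ over $\mathbb R^p$.

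## 3 Lower Bounds for Every Prior

We begin with control, the setting of [7].

**Theorem 3.1 (Lower bound for control).** Let $|\mathcal A|\ge2$, $p\ge23$ and $\alpha\ge1$. In each case below, there are $R_{\max},\phi_{\max},\theta_{\max}$ and $\varepsilon>0$ with the following property. For every $N$ there is a task distribution under which every learner satisfies

$$
\mathbb E_{\hat q}L(\theta)\ge\alpha L(\theta^*)+\Big(1-\frac{23}p\Big)v(\theta^*)+\varepsilon
$$

with probability at least $1/2$.

- **(a)** The mellow Bellman fixed point of each task is exactly linear. Its weights follow any prescribed law on $\{\theta:1\le|\theta_i|\le2\text{ for all }i\}$ that is invariant under coordinate sign changes.
- **(b)** Each task has modulus at most 1.
- **(c)** Suppose $|\mathcal A|\gamma^2>1$. There are $p+1$ features, and $\nu$ is stationary for the uniform policy. The conclusion also holds for learners that choose their own actions along a trajectory of length $N$.
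- **(d)** Suppose $\alpha=1$. Each task has modulus at most any prescribed $\rho>0$.

Case (a) allows an infinitely differentiable density of optimal weights, so the smoothness assumptions of [7] do not exclude it.

The proof is in Appendix B. The mellowmax lets rewards fix the magnitude of each weight without revealing its sign. The learner must then commit to a direction, and a direction nearly orthogonal to the true one incurs a Bellman error close to $v(\theta^*)$.

With one action, $L$ is convex and the learner can hedge by averaging. The next theorem limits the gain.

**Theorem 3.2 (Lower bound for evaluation).** Let $\alpha\ge1$ and $\rho>0$. If $(\alpha,\beta)$ is achievable for evaluation with modulus at most $\rho$, then $\beta\ge\beta_\rho(\alpha)$. If it is achievable on the interior instances of that class, then $\beta\ge\beta_\rho^\circ(\alpha)$. Two features suffice. For $\rho=\gamma$, the hard instances are on-policy, and they remain hard when the data form a stationary trajectory.

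The proof is in Appendix C.

## 4 Finite Sample Analysis

Baird's residual algorithm [5] interpolates between TD learning, at $\eta=0$, and the single-sample residual gradient, at $\eta=1$. We use a projected version. Let $\Gamma=2\phi_{\max}(R_{\max}+2\phi_{\max}\theta_{\max})$.

> **Algorithm 1: Projected residual algorithm**
>
> 1. Set $\theta_1=0$ and $h=\theta_{\max}/(\Gamma\sqrt N)$.
> 2. For $i=1,\dots,N$, evaluate $b_{\theta_i}$ on transition $i$ and set
> $$U_i=b_{\theta_i}\big(\phi(s_i,a_i)-\eta\gamma\phi(s_i')\big),\qquad\theta_{i+1}=\mathrm{Proj}_\Theta(\theta_i+hU_i).$$
> 3. Return the uniform distribution on $\theta_1,\dots,\theta_N$.

In control we use only $\eta=0$, so $\phi(s')$ is needed only when there is one action. The analysis rests on an inequality whose correction term can be estimated from single transitions.

**Lemma 4.1 (Pointwise inequality).** Let $0<\rho\le1$, $\alpha\ge1$ and $\alpha\chi\le1$. If $\rho<1$, assume (2). Put

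$$
\eta=\frac{\rho-t}{\rho(1-\rho t)},\qquad\lambda=\alpha(1-\rho t).
$$

For every $\theta$, with $x=Q_\theta-Q_{\theta^*}$ and $d=b_{\theta^*}-b_\theta$,

$$
L(\theta)\le\alpha L(\theta^*)+\beta_\rho(\alpha)v(\theta^*)-2\lambda\langle b_\theta,(1-\eta)x+\eta d\rangle.\tag{4}
$$

On interior evaluation instances, (4) holds with $\beta_\rho^\circ(\alpha)$ in place of $\beta_\rho(\alpha)$, for some $\eta\in[0,1]$ and $\lambda\in(0,1]$ depending only on $\alpha$ and $\rho$.

**Theorem 4.2 (Bound on the expected Bellman error).** Under the assumptions of Lemma 4.1, run Algorithm 1 with the corresponding $\eta$ on an evaluation instance. With probability at least $1-\delta$,

$$
\mathbb E_{\hat q}L(\theta)\le\alpha L(\theta^*)+\beta v(\theta^*)+2\alpha\Gamma\theta_{\max}\frac{1+\sqrt{8\log(1/\delta)}}{\sqrt N}.
$$

Here $\beta=\beta_\rho(\alpha)$, or $\beta=\beta_\rho^\circ(\alpha)$ in the interior case. For control with modulus at most $\rho<1$, the bound holds with $\eta=0$, $\alpha=1/(1-\rho^2)$ and $\beta=0$.

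The remainder depends neither on $p$ nor on the conditioning of the features. Together with Section 3, this gives our main result.

**Theorem 4.3 (Achievable coefficients).** On each class below, $(\alpha,\beta)$ is achievable if and only if $\alpha\ge1$ and the stated condition holds.

| Class | Condition |
|---|---|
| Control, modulus at most $\rho\in[1,\infty]$ | $\beta\ge1$ |
| Control, $\nu$ stationary for the uniform policy, $\lvert\mathcal A\rvert\gamma^2>1$ | $\beta\ge1$ |
| Evaluation, modulus at most $\rho\in(0,\infty]$ | $\beta\ge\beta_\rho(\alpha)$ |
| Interior evaluation, modulus at most $\rho\in(0,\infty]$ | $\beta\ge\beta^\circ_\rho(\alpha)$ |
| On-policy evaluation | $\beta\ge\beta_\gamma(\alpha)$ |
| Interior on-policy evaluation | $\beta\ge\beta^\circ_\gamma(\alpha)$ |

For control with modulus at most $\rho<1$ and for $\alpha\ge1$, the infimum of achievable $\beta$ lies between $\beta_\rho(\alpha)$ and $(1-\alpha\chi)_+/\rho^2$. It equals 1 at $\alpha=1$, and it vanishes exactly when $\alpha\ge1/(1-\rho^2)$. Under uniform exploration with $|\mathcal A|\gamma^2<1$, the pair $(1/(1-|\mathcal A|\gamma^2),0)$ is achievable.

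The proofs for this section are in Appendix D.

For example, keep the factor 2 of (1) and consider on-policy evaluation. The variance term can be dropped exactly when $\gamma\le1/\sqrt2$. At $\gamma=0.99$ its best coefficient is about $0.276$. At the same discount, $\eta=1/2$ gives the optimal pair $(\alpha,\beta)\approx(17.3,\,0.111)$.

## 5 Related Works

The form of (1) comes from [13] and was extended to drifting tasks in [7]. The decomposition $\mathbb Eb_\theta^2=L+v$ is classical [3, 5], and its effect on learned values is discussed in [10]. The achievability of $(1,1)$ follows from it at once, and we do not claim that part as new.

Sutton and Barto [12, Section 11.6] show that the Bellman error and its minimizer cannot be identified from features and rewards alone. The closest lower bound is Theorem 5.1 of Duan, Jin and Li [8]. For $S$ states and two candidate functions, it gives excess Bellman error $\Omega(\min\{1,\sqrt S/N\})$. We use the same principle of hiding structure among states that are not revisited. That theorem does not identify either coefficient in (1), and we know of no earlier determination of their trade-off.

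Approximation factors for the *value* error were studied by Tsitsiklis and Van Roy [14] and by Scherrer [11]. Their optimality is examined in [1, 9]. The endpoint $1/(1-\rho^2)$ of our curves is the Bellman error counterpart of the classical on-policy factor. The residual method in [11] minimizes the exact Bellman error, so the variance trade-off does not arise there.

Our constructions also borrow from offline RL. The chains in Theorem 3.1(c) adapt the error amplification of Wang, Foster and Kakade [15]. The additional states in case (b) resemble the example in [2]. The passage from Lemma 4.1 to Theorem 4.2 is the usual online gradient argument [16], applied to TD learning in [6].

## 6 Discussion and Conclusions

Without further assumptions, the factor 2 in (1) can be lowered to 1, and the variance coefficient cannot be lowered at all. A better prior cannot change this. Contraction of the Bellman operator on the feature space does help, and so does the convexity of policy evaluation. In the latter case, Baird's mixing parameter selects an optimal guarantee.

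The lower bounds use a number of hidden labels of order $N^2$. They do not apply to a fixed finite task as $N\to\infty$, or to a simulator that can resample a chosen state. The upper bounds are for Algorithm 1 and for empirical TD error minimization, and we do not prove them for the variational algorithm of [7].

Two cases remain open. One is the exact control curve for $\rho<1$ and $1<\alpha<1/(1-\rho^2)$. The other is uniform exploration at $|\mathcal A|\gamma^2=1$.

## Broader Impact

This work is theoretical. It identifies an error that additional source tasks cannot remove, which is relevant when Bellman error bounds are used to justify deploying a transferred value function.

## A Hiding a Reflection

Let $\pi$ be a distribution on a set $\Xi$, and let $J:\Xi\to\Xi$ preserve $\pi$. Draw a table $\omega:\{1,\dots,K\}\to\Xi$ in one of two ways.

- An *independent* table has i.i.d. entries with law $\pi$.
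- A *balanced* table is uniform among the maps that take each value equally often. Here $\Xi$ is finite, $\pi$ is uniform, and $|\Xi|$ divides $K$.

A *draw* is a pair $(\ell,\xi)$. The label $\ell$ is fresh and uniform, and $\xi$ equals $\omega(\ell)$ or $J\omega(\ell)$ with equal probabilities.

**Lemma A.1 (Indistinguishability).** After averaging over the table, the law of $n$ draws is within total variation $n^2/K$ of $(\mathrm{Unif}\otimes\pi)^{\otimes n}$, whatever $J$ is.

*Proof.* The labels have the same law in both experiments, and they repeat with probability at most $n^2/(2K)$. Condition on distinct labels. For an independent table, the selected entries are i.i.d. with law $\pi$. For a balanced table, they are sampled without replacement from $K$ items, which is within $n^2/(2K)$ of sampling with replacement. Applying $J$ at random preserves $\pi^{\otimes n}$ and cannot increase total variation. ∎

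## B Proof of Theorem 3.1

### B.1 The base instance

Let $g(x)=\mathrm{mm}(x,-x,0,\dots,0)$. This function is even, convex and strictly increasing on $[0,\infty)$, with $g(0)=0$ and $g(1)\le1$. Comparing chord slopes gives

$$
|g(x)-g(y)|\ge g(1)\,\big||x|-y\big|\qquad(y\ge1).\tag{5}
$$

Draw $\theta^\circ$ from the law prescribed in (a), or uniformly from $\{\pm1\}^p$ in (b) and (c). Write $m_i=|\theta_i^\circ|$. Given $m$, the signs of $\theta^\circ$ are independent and uniform. Set

$$
\theta_{\max}=3\sqrt p,\qquad\mu=g(1)/p,\qquad c=\gamma^2\mu^2/2,\qquad W=c\|m\|^2\ge cp.
$$

Let $P$ project onto the orthogonal complement of $\theta^\circ$, and put $J=2P-I$. Take an independent table with $\pi$ uniform on the sphere of radius $\sqrt p$.

The instance has two layers. In the first, features are zero and all actions behave alike. The distribution $\nu$ gives mass $1/2$ to each of the following groups, uniformly within the group.

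- A *test state* $i\in\{1,\dots,p\}$ pays $-\gamma g(m_i)$. It leads to a state whose actions have features $e_i,-e_i,0,\dots,0$.
- A *label state* $\ell\in\{1,\dots,K\}$ pays zero. It leads to the state $\xi$ of a draw with label $\ell$, where every action has feature $\mu\xi$.

Each second-layer pair pays its value under $Q_{\theta^\circ}$ and leads to an absorbing state with zero reward and features. All features have norm at most 1. Since $\mathbb E[\xi\mid\ell]=P\omega(\ell)$, the Bellman error of $\theta^\circ$ is zero everywhere.

With $\Sigma=K^{-1}\sum_\ell\omega(\ell)\omega(\ell)^\top$, the error and variance of this instance are

$$
L_0(\theta)=\frac{\gamma^2}{2p}\sum_i\big(g(\theta_i)-g(m_i)\big)^2+c\,\theta^\top P\Sigma P\theta,
$$

$$
v_0(\theta)=c\,\theta^\top(I-P)\Sigma(I-P)\theta.
$$

Let $A(\theta)$ be the squared cosine of the angle between $\theta$ and $\theta^\circ$, with $A(0)=0$. For fixed $\theta$ and $m$, its mean over the signs is at most $\max_im_i^2/\|m\|^2\le4/p$.

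Given $m$, the data depend on the signs only through at most $N+1$ draws. Moreover, $\mathbb E\|\Sigma-I\|_F^2\le p^2/K$. By Lemma A.1 and Markov's inequality, the event

$$
\mathbb E_{\hat q}A(\theta)\le16/p,\qquad\|\Sigma-I\|\le1/p\tag{6}
$$

has probability at least $3/4-((N+1)^2+p^4)/K$. Choose $K$ so that this is at least $1/2$, and work on (6).

By (5) and the reverse triangle inequality,

$$
L_0(\theta)\ge c\Big[p(\|\theta\|-\|m\|)^2+(1-1/p)(1-A(\theta))\|\theta\|^2\Big].\tag{7}
$$

For $k\in[0,1]$, the minimum over $x$ of $p(x-y)^2+kx^2$ is $pky^2/(p+k)\ge pky^2/(p+1)$. Consequently,

$$
\mathbb E_{\hat q}L_0\ge\frac{p-1}{p+1}\Big(1-\frac{16}p\Big)W\ge\Big(1-\frac{18}p\Big)W.\tag{8}
$$

Also, if $L_0(\theta)\le c$, then (7) gives $\|\theta\|\le\|m\|+p^{-1/2}\le(1+1/p)\|m\|$. Hence

$$
L_0(\theta)\le c\quad\Longrightarrow\quad v_0(\theta)\le(1+1/p)^3W.\tag{9}
$$

### B.2 Cases (a), (b) and (c)

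Suppose that we extend the base instance so that the data still depend on the signs only through at most $N+1$ draws, and so that

$$
L=w(L_0+L_1),\qquad v=wv_0,\qquad L_1\ge0,\qquad L_1(\theta^\circ)\le c/\alpha,\tag{10}
$$

with $w>0$ independent of $N$. Then $\alpha L(\theta^*)\le wc$ and $L_0(\theta^*)\le c$. Since $(1-23/p)(1+1/p)^3\le1-20/p$, inequalities (8) and (9) give

$$
\mathbb E_{\hat q}L-\alpha L(\theta^*)-(1-23/p)v(\theta^*)\ge w(2W/p-c)\ge wc.
$$

This is the claim, with $\varepsilon=wc$. It remains to arrange (10).

**Case (a).** Use the base instance, with $w=1$ and $L_1=0$.

**Case (b).** Give the base instance mass $w$, and put $\zeta=pw/(1-w)$, with $w$ small enough that $\zeta\le1$. Spread the remaining mass uniformly over $p$ *anchor states*. Anchor $i$ has feature $e_i$ for every action and pays zero. It leads to a state with feature $(1-\zeta)e_i/\gamma$ for every action.

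For $\Delta=\theta-\theta'$, we have $\|Q_\theta-Q_{\theta'}\|^2=(1-w)\|\Delta\|^2/p$. The squared left side of (2) is at most

$$
\Big[w+\frac{(1-w)(1-\zeta)^2}{p}\Big]\|\Delta\|^2=\big[\zeta+(1-\zeta)^2\big]\,\|Q_\theta-Q_{\theta'}\|^2.
$$

Thus the modulus is at most 1. The anchors add no variance, and $L_1(\theta)=\zeta\|\theta\|^2$. Taking $4p\zeta\le c/\alpha$ gives (10).

**Case (c).** Add a weight $\theta_0$, with $\theta^\circ_0=1$. The functions $L_0$, $v_0$ and $A$ ignore this weight. Put $\kappa_0=\kappa^{-1}\log|\mathcal A|$. To *restart* means to move to a fresh first-layer state drawn from the base distribution. Trajectories begin with a restart. Replace the rewards and transitions after the first layer as follows.

- A second-layer pair with feature $f$ pays $\gamma\kappa_0$ and leads to a state $(f,1)$.
- At $(f,j)$, for $1\le j\le H$, the first action has value $Q_\theta=\gamma^{-j}\theta^\top f$. If $j<H$, it pays $\gamma\kappa_0$ and leads to $(f,j+1)$. If $j=H$, it pays zero and restarts.
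- Every other action at $(f,j)$ has value $Q_\theta=-M\theta_0$, pays $-M$ and restarts.

Under the uniform policy, the process regenerates at each restart. Let $1/w\le4$ be the mean cycle length. Stationary expectations equal $w$ times expected sums over a cycle. Hence $L=w(L_0+L_1)$, where $L_1$ is the expected sum of squared Bellman errors after the first step. Restarts add no variance, because first-layer values are zero. Thus $v=wv_0$.

As $M\to\infty$, we have $V_{\theta^\circ}(f,j)\to\gamma^{-j}\theta^{\circ\top}f-\kappa_0$ uniformly in $f$. Every Bellman error of $\theta^\circ$ therefore tends to zero, except that of the first action at $(f,H)$. A cycle reaches such a pair with probability $|\mathcal A|^{-H}$, so

$$
L_1(\theta^\circ)\le4p\,(|\mathcal A|\gamma^2)^{-H}+o(1).
$$

Choose $H$ and then $M$ to obtain (10). Neither depends on $N$.

Each stationary sample can be generated from one draw. Along an adaptively controlled trajectory, each cycle uses at most one draw, whose label the learner cannot choose. All other rewards and transitions are independent of the signs. Thus (6) holds with the same probability for both kinds of data.

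### B.3 Case (d)

Use the base instance and anchors as in (b), but give the successors of the anchors zero features. Choose $w$ with $pw/(1-w)\le\rho^2$. The calculation in (b) shows that the modulus is at most $\rho$, for any $\mu\le g(1)/p$. Replace all test rewards by $-M$. Then

$$
L(\theta)=\sum_iF(\theta_i)+wc\,\theta^\top P\Sigma P\theta,\qquad F(x)=\frac{1-w}px^2+\frac w{2p}(\gamma g(x)-M)^2.
$$

The function $F$ is even and coercive, and $F(1)<F(0)$ for large $M$. The quantity $\min F-wM^2/(2p)$ is a minimum of affine functions of $M$, so it is concave. Fix a large $M$ at which it is differentiable. All minimizers of $F$ then have the same value of $g$. They are therefore $\pm\bar m$ for some $\bar m>0$.

Draw $\theta^\circ$ uniformly from $\{\pm\bar m\}^p$, and set $\theta_{\max}=2\bar m\sqrt p$ and $W=cp\bar m^2$. The probability bound for (6) is unchanged. We have $L(\theta^*)=p\min F$, and every minimizer lies in $\{\pm\bar m\}^p$. On (6), this gives $v(\theta^*)\le w(1+1/p)W$.

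On the ball $\|\theta\|\le(1-1/p)\bar m\sqrt p$, the difference $\sum_iF(\theta_i)-p\min F$ has a positive minimum. Choose $\mu$ so small that $wW$ is below this minimum. Using the label term outside the ball, we get for every $\theta$

$$
L(\theta)-L(\theta^*)\ge w(1-1/p)^3(1-A(\theta))W.
$$

By (6), the mean of the right side is at least $w(1-19/p)W$. Since $(1-23/p)(1+1/p)\le1-22/p$, the claim holds with $\varepsilon=3wW/p$. ∎

## C Proof of Theorem 3.2

It suffices to treat $\rho<1$. The classes grow with $\rho$, so the remaining cases follow by letting $\rho\uparrow1$, with $u=1/2$ in (3) for the interior case.

**The instances.** Fix $Z>0$ and an angle $\psi\in(0,\pi/2)$ that is a rational multiple of $\pi$. Write $C=\cos\psi$, $S=\sin\psi$ and $u=\chi+\rho^2C^2$.

Let $J_\pm$ be the reflection of the plane that fixes $(C,\pm S)$. Choose a centered regular polygon of radius $\sqrt2$ whose vertex set $\Xi$ is invariant under both reflections. The uniform law on $\Xi$ has mean zero and covariance $I$. Draw a uniform sign and a balanced table.

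A state is a triple $(X,\xi,\ell)$. Its successor has $\xi'$ given by a draw with label $\ell$ and reflection $J_\pm$, a fresh label $\ell'$, and

$$
X'=\rho X+\sqrt\chi\,\xi_1'.
$$

For every fixed table, the successive vectors $\xi$ are i.i.d. uniform. The stationary law $\nu$ therefore depends on neither the table nor the sign. Under $\nu$, the variable $X$ is bounded, has mean zero and variance one, and is uncorrelated with $\xi_2$. The label is independent of $(X,\xi)$.

For small $\mu>0$, define

$$
\phi=\big(\mu X/\sqrt\chi,\ 1-\mu Z\xi_2/\rho\big),\qquad r=1-\rho-\mu Z\xi_2/\rho.
$$

If $\rho=\gamma$, this is an on-policy instance. Otherwise, send each transition into a second copy of the state space, whose features are multiplied by $\rho/\gamma$. In both cases (2) holds, and

$$
b_\theta=(1-\theta_2)r+\mu\big(-\theta_1\sqrt\chi X+\rho\theta_1\xi_1'-Z\theta_2\xi_2'\big).
$$

The label determines the component of $\xi'$ along $(C,\pm S)$. The orthogonal component has conditional mean zero. Both components have unit variance. With $\Lambda=(1-\rho)^2/\mu^2+Z^2/\rho^2$, it follows that

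$$
\begin{aligned}
L_\pm(\theta)/\mu^2&=\Lambda(1-\theta_2)^2+\chi\theta_1^2+(\rho C\theta_1\mp ZS\theta_2)^2,\\
v_\pm(\theta)/\mu^2&=(\rho S\theta_1\pm ZC\theta_2)^2.
\end{aligned}
$$

**A necessary inequality.** As $\mu\to0$, uniformly in $\theta\in\mathbb R^2$,

$$
\frac{L_+(\theta)+L_-(\theta)}{2\mu^2}\ge\Lambda(1-\theta_2)^2+Z^2S^2\theta_2^2\ge Z^2S^2-o(1).\tag{11}
$$

On the line $\theta_2=1$, the unique minimizer of $L_\pm$ has $\theta_1=\pm\rho ZCS/u$. Suppose $\rho ZCS\ge u$ and take $\theta_{\max}=\sqrt2$. Since $\Lambda\to\infty$, compactness gives $\theta^*\to(\pm1,1)$. Hence

$$
L(\theta^*)/\mu^2\to L_*:=\chi+(ZS-\rho C)^2,\qquad v(\theta^*)/\mu^2\to v_*:=(\rho S+ZC)^2.
$$

If $\rho ZCS=u$, the same limits hold with $\theta_{\max}=2$. For small $\mu$ the minimizer then lies inside the ball, so the instance is interior by convexity.

We claim that achievability implies

$$
Z^2S^2\le\alpha L_*+\beta v_*.\tag{12}
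$$

Otherwise, fix a sufficiently small $\mu$. By (11), there is $\varepsilon>0$ such that every distribution $\hat q$ violates the guarantee for at least one sign. The data, whether i.i.d. or a stationary trajectory, depend on the sign only through at most $N+1$ draws. By Lemma A.1, the learner fails with probability at least $1/2-(N+1)^2/K$. For every $N$, a large $K$ makes this at least $1/3$, which contradicts achievability.

By continuity, keeping $\rho ZCS/u$ fixed, (12) extends to all $\psi\in(0,\pi/2)$.

**Interior instances.** Take $Z=u/(\rho CS)$. Since $\rho^2C^2=u-\chi$ and $\rho^2S^2=1-u$,

$$
Z^2S^2=\frac{u^2}{u-\chi},\qquad L_*=\frac{\chi u}{u-\chi},\qquad v_*=\frac1{1-u}.
$$

Thus (12) says that $\beta\ge u(1-u)[1-(\alpha-1)\chi/(u-\chi)]$. Every $u\in(\chi,1)$ occurs, and $u=1$ only requires $\beta\ge0$. Hence $\beta\ge\beta_\rho^\circ(\alpha)$.

**General instances.** For $0<t<\rho$, put

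$$
\tau=\frac{\rho-t}{1-\rho t},\qquad C^2=\frac t{t+\tau},\qquad Z=(t\tau)^{-1/2},\qquad E=1-2\rho t+\rho^2.
$$

Then $ZS=C/t$, $ZC=S/\tau$ and $t+\tau=\rho(1-t^2)/(1-\rho t)$. Substitution gives $\rho ZCS-u=\alpha(\rho-t)^2\ge0$, so (12) applies. It also gives

$$
(t+\tau)(Z^2S^2-\alpha L_*)=\frac1t-\frac{\chi\rho}{1-\rho t}-\frac{\alpha(1-\rho t)^2}t=\frac{\alpha(\rho-t)E}{1-\rho t},
$$

$$
(t+\tau)v_*=\frac{(1+\rho\tau)^2}\tau=\frac{E^2}{(1-\rho t)(\rho-t)}.
$$

Dividing yields $\beta\ge\alpha(\rho-t)^2/E=\beta_\rho(\alpha)$.

For $t\ge\rho$ there is nothing to prove. Finally, if $(1,\beta)$ is achievable, so is $(\alpha,\beta)$ for every $\alpha>1$. Letting $\alpha\downarrow1$ covers $t=0$. ∎

## D Proofs for Section 4

### D.1 Proof of Lemma 4.1

Write $b_{\theta^*}=e+n$ and $d=y+z$, where $e$ and $y$ are the conditional means given $(s,a)$. Each of $n,z$ is orthogonal to each of $e,x,y$. Moreover,

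$$
L(\theta^*)=\|e\|^2,\qquad v(\theta^*)=\|n\|^2,\qquad L(\theta)=\|e-y\|^2.
$$

Condition (2) reads $\|x-d\|\le\rho\|x\|$. For $\lambda_1,\lambda_2,\lambda_3\ge0$, set $k=2\lambda_2+\lambda_3$ and $\beta=\lambda_2^2/k$. Define

$$
G=\alpha\|e\|^2+\beta\|n\|^2-\|e-y\|^2-2\langle b_\theta,\lambda_1x+\lambda_2d\rangle-\lambda_3\big(\rho^2\|x\|^2-\|x-d\|^2\big).
$$

Our choices will have $k>0$, and $\lambda_3=0$ when $\rho=1$. It therefore suffices to prove $G\ge0$, with $\lambda=\lambda_1+\lambda_2$ and $\eta=\lambda_2/\lambda$. Expanding gives $G=G_0+k^{-1}\|\lambda_2n-kz\|^2$, where

$$
\begin{aligned}
G_0={}&(\alpha-1)\|e\|^2+\lambda_3\chi\|x\|^2+(k-1)\|y\|^2\\
&-2\lambda_1\langle e,x\rangle+2(\lambda_1-\lambda_3)\langle x,y\rangle+2(1-\lambda_2)\langle e,y\rangle.
\end{aligned}
$$

**General instances.** The assumption $\alpha\chi\le1$ means that $t\le\rho$. Take

$$
\lambda_1=\frac{\alpha\chi t}\rho,\qquad\lambda_2=\frac{\alpha(\rho-t)}\rho,\qquad\lambda_3=\frac{\alpha\chi}{\rho^2}.
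$$

Then $k=\alpha(1-2\rho t+\rho^2)/\rho^2$. Hence $\beta=\beta_\rho(\alpha)$, and $\lambda,\eta$ are as stated. Using $\alpha t^2=\alpha-1$ and comparing the six coefficients,

$$
G_0=\alpha\Big\|te-\frac\chi\rho x+\Big(\frac1\rho-t\Big)y\Big\|^2\ge0.
$$

**Interior evaluation.** The Bellman error is affine in $\theta$, so first-order optimality gives $\langle e,y\rangle=0$.

If $\rho=1$, take $\lambda_1=\lambda_3=0$ and $\lambda_2=1/2$. Then $\beta=1/4$ and $G_0=(\alpha-1)\|e\|^2\ge0$.

If $\rho<1$, put $D=u^2-2\chi u+\chi>0$. Choose $u\in[\max(\chi,1/2),1]$ such that

$$
\alpha=1+\frac{(u-\chi)^2(2u-1)}{\chi D}.
$$

Such a $u$ exists, since the right side runs continuously from 1 to $1/\chi$. Take

$$
\lambda_1=\frac{u(u-\chi)(2u-1)}D,\qquad\lambda_2=\frac{u^2(1-u)}D,\qquad\lambda_3=\frac{u^2(2u-1)}D.
$$

Then $\lambda=u$ and $k=u^2/D$. Comparing the five remaining coefficients gives

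$$
G_0=\frac{2u-1}{\chi D}\,\big\|(u-\chi)e-\chi ux+\chi y\big\|^2\ge0.
$$

Finally,

$$
\beta=\frac{u^2(1-u)^2}D=u(1-u)\Big[1-\frac{(\alpha-1)\chi}{u-\chi}\Big]\le\beta^\circ_\rho(\alpha).
$$

If $u=\chi$, then $\alpha=1$ and $\beta=\chi(1-\chi)$. This is the limit of the expression in (3) as $u\downarrow\chi$, so the inequality still holds. ∎

### D.2 Proof of Theorem 4.2

Let $Y_i=-U_i^\top(\theta_i-\theta^*)$. Given the past, its mean is $-\langle b_{\theta_i},(1-\eta)x+\eta d\rangle$, with $x$ and $d$ evaluated at $\theta_i$. This holds for every $\eta$ in evaluation, and for $\eta=0$ in control.

We have $\|U_i\|\le\Gamma$, and projection is nonexpansive. Hence

$$
\|\theta_{i+1}-\theta^*\|^2\le\|\theta_i-\theta^*\|^2-2hY_i+h^2\Gamma^2.
$$

Summing gives $\sum_iY_i\le\Gamma\theta_{\max}\sqrt N$. Since $|Y_i|\le2\Gamma\theta_{\max}$, the Azuma–Hoeffding inequality gives, with probability at least $1-\delta$,

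$$
\sum_i\mathbb E[Y_i\mid\text{past}]\le\Gamma\theta_{\max}\sqrt N\big(1+\sqrt{8\log(1/\delta)}\big).
$$

Average (4) over the iterates and use $\lambda\le\alpha$. The control statement is the case $t=\rho$. ∎

### D.3 Proof of Theorem 4.3

A single state with reward 1 and zero features belongs to every class considered. It has $L\equiv1$ and $v\equiv0$, so $\alpha\ge1$ is necessary. The evaluation rows follow from Theorems 3.2 and 4.2, because increasing either coefficient preserves achievability.

To achieve $(1,1)$, let $\hat\theta$ minimize the empirical mean of $b_\theta^2$ over $\Theta$. On $\Theta$, this loss is bounded and Lipschitz, with constants depending only on the three bounds. Hoeffding's inequality on a $1/N$-net shows that its empirical mean converges uniformly, at a rate independent of the instance. Thus, with high probability,

$$
L(\hat\theta)\le L(\hat\theta)+v(\hat\theta)\le L(\theta^*)+v(\theta^*)+o(1).
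$$

The two control rows now follow from Theorem 3.1(b) and (c) by letting $p\to\infty$.

For control with $\rho<1$, both $(1,1)$ and $(1/\chi,0)$ are achievable. Mixing the two output distributions achieves every convex combination of these pairs, which gives the upper estimate $(1-\alpha\chi)_+/\rho^2$. Duplicating the action in Theorem 3.2 gives the lower estimate $\beta_\rho(\alpha)$. Both estimates vanish exactly when $\alpha\chi\ge1$, and Theorem 3.1(d) gives the value at $\alpha=1$.

The last assertion follows because uniform exploration has modulus at most $\gamma\sqrt{|\mathcal A|}$. ∎
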